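\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newcommand{\Pp}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\begin{document}
\title{Periodic Updates Minimize the Age-of-Information Tail up to the Sharp Factor $e/(e-1)$ in Stationary Linear FCFS Networks without Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source sends updates without feedback through a lossless first-come first-served network. We ask how small the choice of update times can make the probability that the age of information exceeds a threshold. The network is assumed to be linear in the sense of the network calculus, with stationary service that is independent of the source. This covers fading links, preemptive priority cross-traffic, and tandems, with arbitrary memory. We prove that the best periodic source is within a factor $e/(e-1) \approx 1.582$ of every other source, at every threshold. The factor is sharp already for a single link, so periodic updates are not optimal in general. Further, every stationary source is matched within a factor two by one periodic source, on all such networks and at all thresholds at once. This factor is sharp, too. For a Markov on-off channel the factor tends to one as the threshold grows, whereas with independent packet loss no constant factor exists.
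\end{abstract}

\section{Introduction}
\label{sec:introduction}
A controller that acts on remote sensor readings needs assurance that these readings are rarely outdated. The age of information $\Delta(t)$ is the time since the newest update available at the receiver was generated~\cite{kaul,survey}. A statistical guarantee takes the form $\Pp[\Delta(t) > x] \le \varepsilon$. A sensor without feedback from the network can work towards this guarantee only by its choice of update times. Long gaps leave the receiver waiting, and short gaps cause congestion.

The usual approach fixes a type of source, mostly periodic or Poisson, and optimizes its rate. Periodic sources do better in these comparisons~\cite{kaul}, and their advantage over random sources is regarded as accepted~\cite{nf2}. For the mean and the mean peak age in a queue with exponential service, they are optimal among renewal sources~\cite{talak}. Classical results on delay point the same way~\cite{humblet,hajek,agh}. They rest on convexity, which a tail probability lacks, and without convexity determinism need not be best~\cite{whitt}. Recently, non-constant schedules were found to help when the sender selects blocklengths for an error-prone channel without a queue~\cite{wegener}. Optimal policies are also known for senders that learn when a transmission ends~\cite{sun,lipreempt,licone}. This information is not available here.

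The closest works are two studies of the age tail. Champati, Al-Zubaidy, and Gross~\cite{champati} bound the violation probability of a periodic source in tandem queues and optimize the period. Noroozi and Fidler~\cite{nf} give a min-plus model for time-varying service. They derive upper bounds for periodic and Poisson sources, in which idle waiting and congestion appear as separate terms that the best update interval balances. Both works leave open whether a different kind of source could achieve a much smaller violation probability.

We answer this question for lossless first-come first-served (fcfs) systems that are linear and stationary, as defined in Sec.~\ref{sec:model}. Let $p_w(x)$ be the violation probability of the periodic source with interval $w$. We show that every source that is independent of the service, stationary or not, has a long-run violation probability of at least
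\begin{equation*}
(1 - 1/e) \inf_{w>0} p_w(x) ,
\end{equation*}
and that the constant cannot be improved. Thus a search over one parameter solves the optimization over all update processes up to a factor 1.582 in $\varepsilon$, however small $\varepsilon$ is. No moment or mixing condition on the service is needed. The proof turns the two regimes of~\cite{nf} into an exact decomposition and bounds both parts using the same family of periodic sources. It builds on the tagged update of~\cite{champati}, on Palm inversion, which was applied to the age in~\cite{rizk}, and on the classical maximal inequalities~\cite{hl,garsia}.

Sec.~\ref{sec:model} derives the decomposition and Sec.~\ref{sec:comparison} the comparison with periodic updates. Sec.~\ref{sec:tightness} shows that the constants are sharp and that the absence of loss is essential. Sec.~\ref{sec:markov} finds the optimum for a Markov on-off channel and large thresholds. Sec.~\ref{sec:conclusions} concludes.

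\section{Linear AoI Model}
\label{sec:model}
Update $n$ is generated at time $T_A(n)$ and delivered at time $T_D(n) \le \infty$, where $T_D(n)$ is non-decreasing in $n$. The age is
\begin{equation*}
\Delta(t) = t - \sup \{T_A(n) : T_D(n) \le t\} ,
\end{equation*}
with $\Delta(t) = \infty$ if nothing has been delivered. The time stamps of a source are strictly increasing and have no finite accumulation point. We write $[z]_+ = \max\{0,z\}$ and fix a threshold $x \ge 0$.

\subsection{Linear Systems}
We call a lossless fcfs system \emph{linear} if there is a measurable random field of finite values $Y_k(n,t) \ge 0$, for $k \in \mathbb{N}_0$, $n \in \mathbb{Z}$, and $t \in \mathbb{R}$, such that for all arrivals
\begin{equation}
T_D(n) \le t \iff T_A(n-k) + Y_k(n,t) \le t \;\; \forall k \ge 0 .
\label{eq:linear}
\end{equation}
If there is a first update, $k$ ranges only over the updates that exist. In words, $Y_k(n,t)$ is the lead time needed to deliver the updates $n-k,\dots,n$ by time $t$. The system is \emph{stationary} if the law of the field is invariant under shifts of $n$ and of $t$. Throughout, sources are independent of the field, which expresses the absence of feedback. The class contains the following systems.

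\emph{Exact dynamic servers.} Let updates have length $l$, and let the cumulative arrivals and departures satisfy $D(t) = \inf_{\tau \le t} \{A(\tau) + S(\tau,t)\}$. This is the model of~\cite{chang,nf} with equality, which is needed for lower bounds. Assume that $S(\tau,t)$ is stationary, continuous and non-increasing in $\tau$, zero for $\tau \ge t$, and unbounded as $\tau \to -\infty$. Since $A(\tau) = (\nu-1)l$ for $\tau \in (T_A(\nu-1),T_A(\nu)]$, we have $D(t) \ge nl$ if and only if
\begin{equation}
S(T_A(n-k),t) \ge (k+1) l \quad \forall k \ge 0 .
\label{eq:link}
\end{equation}
This is~\eqref{eq:linear} with $Y_k(n,t) = \min\{y \ge 0: S(t-y,t) \ge (k+1)l\}$. A work-conserving link with rate $c(t)$ has $S(\tau,t) = \int_\tau^t c(s)ds$. The rate may be that of a fading channel, or the capacity left unused by cross-traffic of higher preemptive priority.

\emph{Single-server queues.} For a stationary sequence of service times, $Y_k(n,t)$ is the total service time of updates $n-k,\dots,n$.

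\emph{Tandems.} Let a system with field $Y'$ feed a system with field $Y''$. Applying~\eqref{eq:linear} twice shows that the tandem is linear with
\begin{equation*}
Y_k(n,t) = \max_{0 \le j \le k} \bigl\{ Y''_j(n,t) + Y'_{k-j}\bigl(n-j,t-Y''_j(n,t)\bigr) \bigr\} .
\end{equation*}
It is stationary if $Y'$ and $Y''$ are jointly stationary. The hops need not be independent.

\subsection{Violation Probability}
As in~\cite{champati}, we tag the first update $n$ with $T_A(n) \ge t-x$. Because of the fcfs order, $\Delta(t) \le x$ holds exactly if this update exists and is delivered by $t$. Given the source, the sequence $(Y_k(n,t))_{k \ge 0}$ has a law that depends neither on $n$ nor on $t$. Let $Y = (Y_k)_{k \ge 0}$ have this law and be independent of the source. By~\eqref{eq:linear}, for given time stamps,
\begin{equation}
\Pp[\Delta(t) > x] = \Pp[\exists k \ge 0: T_A(n-k) + Y_k > t] .
\label{eq:tagged}
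\end{equation}

A \emph{stationary source} is a stationary point process on $\mathbb{R}$ that has finite intensity $1/m$ and is almost surely non-empty. We number it so that $T_A(0) < 0 \le T_A(1)$. Shifting $t-x$ to the origin, its violation probability is
\begin{equation}
p(x) = \Pp[\exists k \ge 0 : T_A(1-k) + Y_k > x] .
\label{eq:p}
\end{equation}

Seen from a typical update, the gaps form a stationary sequence $(X_i)_{i \in \mathbb{Z}}$ with mean $m$. We index them backwards in time, so that $X_1$ precedes $X_0$. All expectations over the $X_i$ refer to this Palm law. The inversion formula~\cite{bb} states for measurable $f \ge 0$ that
\begin{multline}
\E[f(T_A(1),T_A(0),T_A(-1),\dots)] \\
= \frac{1}{m} \E \biggl[ \int_0^{X_0} f(X_0-u,-u,-u-X_1,\dots) \, du \biggr] .
\label{eq:palm}
\end{multline}

\subsection{Idle Waiting and Congestion}
\label{sec:split}
We condition on $Y = y$ and write $p(x|y)$ for the resulting value of~\eqref{eq:p}. Define $a = [x-y_0]_+$ and
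\begin{equation*}
Z = \sup_{k \ge 1} \{ y_k - x - (X_1 + \dots + X_{k-1}) \} .
\end{equation*}
For $u \in (0,X_0)$ in~\eqref{eq:palm}, the term $k=0$ of~\eqref{eq:p} causes a violation exactly if $u < X_0-a$. The terms $k \ge 1$ do so exactly if $u < Z$. The violating values of $u$ therefore have measure
\begin{equation*}
\max\{[X_0-a]_+, \min\{X_0,Z\}\} .
\end{equation*}
Since $X_0 - [X_0-a]_+ = \min\{X_0,a\}$, this measure equals $[X_0-a]_+ + \min\{X_0,G\}$, where
\begin{equation*}
G = \min\bigl\{a, \bigl[Z - [X_0-a]_+\bigr]_+\bigr\} .
\end{equation*}
We obtain the decomposition $p(x|y) = I + C$ with
\begin{equation}
I = \frac{\E[[X_0-a]_+]}{m}, \qquad C = \frac{\E[\min\{X_0,G\}]}{m} .
\label{eq:split}
\end{equation}
The idle term $I$ is the probability that the tagged update would be late even in an empty network. The congestion term $C$ is the probability that it is late only because of its predecessors.

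\subsection{Periodic Updates}
A periodic source has $X_i = w$ and a uniformly distributed phase. We mark its quantities by the subscript $w$. Then
\begin{equation*}
I_w = [1-a/w]_+ , \qquad C_w = \min\{1,G_w/w\} ,
\end{equation*}
where
\begin{equation*}
G_w = \min\Bigl\{a, \sup_{k \ge 1} \bigl[y_k - x - (k-1)w - [w-a]_+\bigr]_+ \Bigr\} .
\end{equation*}
Both $G_w$ and $C_w$ are non-increasing in $w$. Without conditioning, and with $U$ uniform on $[0,1]$ and independent of $Y$,
\begin{equation}
p_w(x) = \Pp\Bigl[ Uw + \sup_{k \ge 0} \{Y_k - kw\} > x \Bigr] .
\label{eq:pw}
\end{equation}

\section{Comparison with Periodic Updates}
\label{sec:comparison}
We start from a stationary source and construct periodic sources that control each of the two terms in~\eqref{eq:split}. In the first three subsections, $y$ is any fixed non-negative sequence.

\subsection{Candidate Update Intervals}
For $\alpha \in (0,1)$, let $\xi(\alpha) = \inf\{z: \Pp[X_0 > z] \le \alpha\}$ be the non-increasing rearrangement of the gap length. It satisfies $\xi(\alpha) > z$ exactly if $\alpha < \Pp[X_0 > z]$. Define for $\alpha \in (0,1]$
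\begin{equation*}
\bar\xi(\alpha) = \frac{1}{\alpha} \int_0^\alpha \xi(s) ds , \qquad q(\alpha) = \frac{1}{m} \int_0^\alpha \xi(s) ds .
\end{equation*}
The function $\bar\xi$ is the maximal function of~\cite{hl}. It is non-increasing, with $\bar\xi \ge \xi$ and $\bar\xi \ge m$. The function $q(\alpha)$ increases continuously and strictly from zero to one, so we can define
\begin{equation}
w_{q(\alpha)} = \bar\xi(\alpha) .
\label{eq:wq}
\end{equation}
In words, collect the longest gaps until they cover a fraction $q$ of the time. Then $w_q$ is their mean length. It depends neither on the correlations of the source, nor on the system or the threshold.

\subsection{Idle Waiting}
For $q = q(\alpha)$ we have $\alpha w_q = mq$. It follows that
\begin{equation*}
m I \ge \int_0^\alpha [\xi(s)-a]_+ ds \ge \alpha [w_q-a]_+ = m q I_{w_q} ,
\end{equation*}
that is
\begin{equation}
I_{w_q} \le I/q .
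\label{eq:idle}
\end{equation}

\subsection{Congestion}
The maximal ergodic lemma~\cite{garsia} states the following. If $\zeta_1,\zeta_2,\dots$ is stationary and integrable, and $B$ is the event that $\zeta_1+\dots+\zeta_j > 0$ for some $1 \le j \le k$, then $\E[\zeta_1 1_B] \ge 0$.

We use $\zeta_i = X_{k-i} - v$ and call the event $B_{k,v}$. If it has probability $\beta > 0$, then $v \le \E[X_{k-1} | B_{k,v}] \le \bar\xi(\beta)$. The last step holds because $\bar\xi(\beta)$ is the mean of the largest fraction $\beta$ of the gaps. Hence $v > \bar\xi(\alpha)$ implies $\Pp[B_{k,v}] \le \alpha$. The events increase to $B_{k,\bar\xi(\alpha)}$ as $v \downarrow \bar\xi(\alpha)$, so the bound also holds for $v = \bar\xi(\alpha)$. Taking $j=k-1$ and $j=k$, we find for this $v$ and every $k \ge 1$ that
\begin{equation}
\Pp\Biggl[ \sum_{i=1}^{k-1} X_i \le (k-1)v, \; \sum_{i=0}^{k-1} X_i \le kv \Biggr] \ge 1-\alpha .
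\label{eq:maximal}
\end{equation}
One application of the lemma controls both sums because they start at the same update in the past. On the event in~\eqref{eq:maximal},
\begin{align}
\sum_{i=1}^{k-1} X_i + [X_0-a]_+ &= \max\Biggl\{ \sum_{i=1}^{k-1} X_i, \sum_{i=0}^{k-1} X_i - a \Biggr\} \nonumber \\
& \le (k-1)v + [v-a]_+ .
\label{eq:twosums}
\end{align}

Now fix a level $z \ge 0$ and suppose that $G_v > z$. Then $a > z$, and there is a non-random $k \ge 1$ with
\begin{equation*}
y_k - x - (k-1)v - [v-a]_+ > z .
\end{equation*}
For this $k$,~\eqref{eq:twosums} gives $G > z$ on the event in~\eqref{eq:maximal}. We have shown
\begin{equation*}
G_{\bar\xi(\alpha)} > z \;\Rightarrow\; \Pp[G \le z] \le \alpha .
\end{equation*}
Consequently, every $\alpha$ with $\min\{\xi(\alpha),G_{\bar\xi(\alpha)}\} > z$ satisfies $\Pp[G \le z] \le \alpha < \Pp[X_0 > z]$. The set of these $\alpha$ has measure at most
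\begin{equation*}
\bigl[\Pp[X_0 > z] - \Pp[G \le z]\bigr]_+ \le \Pp[\min\{X_0,G\} > z] .
\end{equation*}
We integrate over $z \ge 0$ and use $\xi \le \bar\xi$ to get
\begin{align*}
m C & \ge \int_0^1 \min\bigl\{\xi(\alpha),G_{\bar\xi(\alpha)}\bigr\} \, d\alpha \\
& \ge \int_0^1 \xi(\alpha) \min\biggl\{1,\frac{G_{\bar\xi(\alpha)}}{\bar\xi(\alpha)}\biggr\} d\alpha .
\end{align*}
With the substitution $dq = \xi(\alpha) d\alpha / m$, this reads
\begin{equation}
\int_0^1 C_{w_q} \, dq \le C .
\label{eq:congestion}
\end{equation}

\subsection{Stationary Sources}
Since $\int_{1/e}^1 dq/q = 1$, the bounds~\eqref{eq:idle} and~\eqref{eq:congestion} add up to
\begin{equation}
\int_{1/e}^1 p_{w_q}(x|y) \, dq \le I + C = p(x|y) .
\label{eq:conditional}
\end{equation}
Further, $C_{w_q}$ is non-decreasing in $q$, so that~\eqref{eq:congestion} implies $C_{w_q} \le C/(1-q)$. Together with~\eqref{eq:idle} at $q = 1/2$ we obtain $p_{w_{1/2}}(x|y) \le 2 p(x|y)$. The intervals $w_q$ do not depend on $y$. Averaging over $Y$ thus proves our main result.

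\begin{theorem}
\label{th:main}
Consider a stationary source with mean gap $m$, and the intervals $w_q \ge m$ of~\eqref{eq:wq}. For every stationary linear system that is independent of the source, and every $x \ge 0$,
\begin{equation}
\int_{1/e}^1 p_{w_q}(x) \, dq \le p(x) \quad \text{and} \quad p_{w_{1/2}}(x) \le 2 p(x) .
\label{eq:main}
\end{equation}
In particular, some $w \ge m$ satisfies $p_w(x) \le \frac{e}{e-1} \, p(x)$.
\end{theorem}

If any stationary source meets a threshold with violation probability $\varepsilon$, then a periodic source meets it with at most $1.582\,\varepsilon$. As $w \ge m$, it also respects any limit on the mean update rate that the given source respects. The interval $w_{1/2}$ can be chosen without knowing the network. For a Poisson source it is about $2.68\,m$.

The same factors apply to $\E[f(\Delta(t))]$ for every non-decreasing penalty $f \ge 0$. Indeed,~\eqref{eq:main} extends to $\Pp[\Delta(t) \ge x]$ by limits from the left, and $\E[f(\Delta(t))] = \int_0^\infty \Pp[f(\Delta(t)) > z] dz$ is an integral of tail probabilities.

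\subsection{Arbitrary Schedules}
Next, the source may use any time stamps in $[0,\infty)$. We first take them to be deterministic and reduce this case to the stationary one.

Fix $K \in \mathbb{N}$. Let $p^K$ and $p_w^K$ denote~\eqref{eq:p} and~\eqref{eq:pw} with $k$ restricted to $k \le K$. This is the same as setting $Y_k = 0$ for $k > K$, so~\eqref{eq:conditional} still applies. Take the time stamps in $(0,H)$, add one at zero, and repeat this pattern with period $H$. A uniform shift makes it a stationary source. For that source, $p^K(x)$ is the average of the truncated form of~\eqref{eq:tagged} over $s = t-x \in (0,H)$.

For each such $s$, the tagged update of the repeated pattern is not later than that of the given schedule. If the latter does not exist, $\Delta(s+x) > x$ holds surely. The $k$th predecessor in the repeated pattern either agrees with that in the given schedule or has a time stamp of at most zero. In the second case it can cause a violation only if $Y_k > s$. Therefore,
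\begin{multline}
(1-1/e) \inf_w p_w^K(x) \le \frac{1}{H} \int_0^H \Pp[\Delta(s+x) > x] ds \\
+ \frac{1}{H} \int_0^H \Pp\Bigl[\max_{k \le K} Y_k > s\Bigr] ds .
\label{eq:horizon}
\end{multline}
The last term vanishes as $H \to \infty$. It does not depend on the schedule, so~\eqref{eq:horizon} extends to random schedules by conditioning.

It remains to let $K \to \infty$. With $r = 1/w$, we have $p_w^K(x) = h_K(r)$, where
\begin{equation*}
h_K(r) = \E\Bigl[ \min\Bigl\{1, \sup_{k \le K} [1-k+r(Y_k-x)]_+ \Bigr\} \Bigr] .
\end{equation*}
For every $K \le \infty$ it holds that $h_K(0)=1$. As $r \to \infty$, $h_K(r)$ tends to the probability that $Y_0 \ge x$ or $Y_k > x$ for some $1 \le k \le K$. We call this limit $h_K(\infty)$. For finite $K$ the functions $h_K$ are continuous on the compact set $[0,\infty]$, and they increase pointwise to $h_\infty$. Let $h^*$ be the limit of their minima. The sets $\{h_K \le h^*\}$ are nested, compact, and non-empty, so they have a common point, at which $h_\infty \le h^*$. The values of $h_\infty$ at $0$ and $\infty$ are not below $\inf_w p_w(x)$. Hence $h^* \ge \inf_w p_w(x)$, and~\eqref{eq:horizon} yields the following.

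\begin{theorem}
\label{th:schedules}
For every stationary linear system, every source on $[0,\infty)$ that is independent of it, and every $x \ge 0$,
\begin{equation*}
\liminf_{H \to \infty} \frac{1}{H} \int_0^H \Pp[\Delta(t) > x] dt \ge \Bigl(1-\frac{1}{e}\Bigr) \inf_{w>0} p_w(x) .
\end{equation*}
\end{theorem}

\section{Tightness}
\label{sec:tightness}
We construct a source and a single link that approach the constants in Th.~\ref{th:main}. The link has rare outages of several types. One type penalizes slow updates. Each of the others penalizes all update rates above some limit, measured on a time scale of its own. The source stays below each limit for part of the time. Its nested form is modeled on the martingales that attain the Hardy--Littlewood bound~\cite{dg}. Packets have length $l=1$.

\subsection{Nested Source}
Fix integers $L \ge 2$ and $R \ge 1$, and define
\begin{equation*}
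\theta = 1-\frac{1}{L}, \qquad \delta = \frac{1}{L-1}, \qquad d_j = \frac{\theta^j}{L} .
\end{equation*}
We build patterns $\Omega_j$ of integer duration $P_j$ from gaps of length $1$ and $1+\delta$. The pattern $\Omega_0$ consists of $L-1$ gaps of length $1+\delta$, so that $P_0 = L$. Given $\Omega_j$, let
\begin{equation*}
\ell_j = L^2 (P_j+2)/d_j , \qquad M_j = \lceil L \ell_j \rceil .
\end{equation*}
The pattern $\Omega_{j+1}$ consists of a \emph{run} of $(L-1)M_j$ copies of $\Omega_j$, followed by $M_j P_j$ gaps of length one. The run fills a fraction $\theta$ of $\Omega_{j+1}$. By induction, $\Omega_j$ contains $(1-d_j)P_j$ gaps.

The source repeats $\Omega_R$ with a uniform phase, which we regard as one infinite run of $\Omega_R$. We need two properties. First, all gaps are at least one and $1/m = 1-d_R$. A given interval of length one is therefore free of updates with probability $\E[X_0-1]/m = d_R$.

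Second, the runs of $\Omega_j$ cover a fraction $\theta^{R-j}$ of the time, and each is at least $L\ell_j$ long. Let $\mathcal{R}_j$ be the event that $[0,\ell_j]$ lies within such a run, and let $N(u)$ count the updates in $[0,u)$. Then
\begin{equation}
\Pp[\mathcal{R}_j] \ge \theta^{R-j} - 1/L .
\label{eq:run}
\end{equation}
On $\mathcal{R}_j$ we have $N(u) \le (1-d_j)u + P_j$ for $u \in [0,\ell_j]$. Put $\rho_j = 1-d_{j+1}$. Since $d_j - d_{j+1} = d_j/L$, it follows on $\mathcal{R}_j$ that
\begin{equation}
\rho_j u - N(u) - 2 \ge (P_j+2)(Lu/\ell_j - 1) .
\label{eq:margin}
\end{equation}

\subsection{Link with Outages}
Choose any $x \ge 2L + \max_{j \le R} \ell_j$. We divide time into frames of length $F = 4x$ with a uniform phase. Each frame independently has one of the following rate profiles, where time is counted from the start of the frame.
\begin{itemize}
\item \emph{No outage:} the rate is $2$.
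\item \emph{Short outage:} the rate is $1$ on $[0,1)$, $0$ on $[1,x-1)$, $1$ on $[x-1,x)$, and $2$ afterwards.
\item \emph{Long outage of type $j \in \{0,\dots,R\}$:} the rate is $0$ on $[0,x)$, $\rho_j$ during the recovery phase $[x,x+\ell_j)$, and $2$ afterwards.
\end{itemize}
The rate process is stationary and ergodic. For any stationary source that is independent of it, $F p(x)$ is the expected time per frame during which $\Delta(t) > x$. We call this the violation time.

We describe the state of the link by its lag behind a link of rate one,
\begin{equation*}
\Lambda(t) = \sup_{\tau \le t} \{t - \tau - S(\tau,t)\} .
\end{equation*}
The lag grows with slope one during an outage. While the rate is $2$, it falls with slope one until it reaches zero. For a short outage its maximum is $x-2$, attained on $[x-1,x]$. For a long outage it is $x + d_{j+1}\ell_j$, attained at $x+\ell_j$. The lag is zero at all frame boundaries.

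\subsection{Violation Times}
\label{sec:times}
We begin with a periodic source and set $d = 1-1/w$. For a short outage, let $t = x-1+u$ with $u \in [0,1)$. Then $S(\tau,t) < 1$ for all $\tau > u$. The threshold is violated whenever $[u-1,u]$ contains no update. Hence the violation time is at least $[d]_+$.

For a long outage of type $j$, suppose that $d \le d_{j+1}$, that is $1/w \ge \rho_j$. Let $t = x+u$ with $u \in [0,\ell_j)$. From time zero up to and including the tagged update, the source generates $N(u)+1 > u/w \ge S(0,t)$ updates. They cannot all be delivered by $t$. Hence the violation time is at least $\ell_j$.

We turn to the nested source. Its gaps are at least one, so that $S(T_A(n-k),t) \ge t - T_A(n) + k - \Lambda(t)$ whenever $T_A(n) \le t$. By~\eqref{eq:link}, all updates generated in
\begin{equation}
[t-x, \; t-1-\Lambda(t)]
\label{eq:window}
\end{equation}
are delivered by $t$. A violation is thus impossible if $\Lambda(t) \le x-2-\delta$, and it has probability at most $d_R$ if $\Lambda(t) \le x-2$. The violation time is zero without an outage. For a short outage it is at most
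\begin{equation}
(1+2\delta) d_R .
\label{eq:short}
\end{equation}

For a long outage of type $j$, a violation requires $\Lambda(t) > x-3$. Outside the recovery phase this holds for a duration of $6 + d_{j+1}\ell_j \le 2\ell_j/L$. Within the recovery phase, let $t = x+u$, let $n$ be the tagged update, and let $0 \le i < L$. Then $T_A(n+i) \le u + 2L \le x$. Consider any update with time stamp $\tau \le T_A(n+i)$. The number of updates in $[\tau,T_A(n+i)]$ is at most $[-\tau]_+ + N(u) + 2 + i$. Since $\Lambda(0) = 0$, the service satisfies $S(\tau,t) \ge [-\tau]_+ + \rho_j u$. By~\eqref{eq:link},
\begin{equation}
\rho_j u - N(u) - 2 \ge i \;\Rightarrow\; T_D(n+i) \le t .
\label{eq:delivered}
\end{equation}
With $i=0$ and~\eqref{eq:margin}, there is no violation on $\mathcal{R}_j$ for $u \ge \ell_j/L$. Using~\eqref{eq:run}, the violation time of the frame is at most
\begin{equation}
\ell_j \bigl(1 - \theta^{R-j} + 4/L\bigr) .
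\label{eq:long}
\end{equation}

\subsection{Sharp Constants}
Let $\gamma_j = d_{j+1} - d_{j+2} = \theta^{j+1}/L^2$ for $j < R$, and $\gamma_R = d_{R+1}$. These are the lengths of intervals with right endpoints $d_{j+1}$ that partition $(0,d_1]$. For $0 < \varepsilon \le 1/2$, we give the short outage probability $\varepsilon$ and the long outage of type $j$ probability $\varepsilon\gamma_j/\ell_j$. Every periodic source then has
\begin{equation*}
\frac{F}{\varepsilon} p_w(x) \ge [d]_+ + \sum_{j=0}^R \gamma_j 1_{\{d \le d_{j+1}\}} \ge d_1 = \frac{\theta}{L} ,
\end{equation*}
because the intervals missing from the sum lie in $(0,d)$.

Take $R = L$, so that $\sum_j \gamma_j \theta^{R-j} = 2\theta^{L+1}/L$. By~\eqref{eq:short} and~\eqref{eq:long}, the nested source has
\begin{equation*}
\frac{F}{\varepsilon} p(x) \le \frac{(1+2\delta)\theta^L + \theta(1+4/L) - 2\theta^{L+1}}{L} .
\end{equation*}
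As $L \to \infty$, we have $\theta \to 1$, $\delta \to 0$, and $\theta^L \to 1/e$. The ratio of this bound to $\theta/L$ tends to $1-1/e$. It does not depend on $\varepsilon$, which can be arbitrarily small.

For the factor two, take $R = \lceil L \ln 2 \rceil$, so that $\theta^R \to 1/2$. Let one link have only short outages, and another one only long outages of type $0$. If $d > d_1$, then $p_w(x) \ge p(x) \theta^{1-R}/(1+2\delta)$ on the first link. If $d \le d_1$, then $p_w(x) \ge p(x)/(1-\theta^R+4/L)$ on the second. In both cases $p_w(x) > 0$, and both factors tend to two.

\begin{theorem}
\label{th:tight}
For every $\kappa < e/(e-1)$ there are a threshold $x$, a stationary source with two gap lengths, and a work-conserving link whose stationary ergodic rate takes finitely many values, such that $\inf_w p_w(x) > \kappa \, p(x)$. Here, $p(x)$ can be made arbitrarily small.

For every $\kappa < 2$ there are a threshold $x$, such a source, and two such links, so that every $w > 0$ has $p_w(x) > \kappa \, p(x)$ on at least one of the links.
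\end{theorem}

\subsection{Packet Loss}
Now let each update, after it has been served, be lost independently with probability $\pi \in (0,1)$. Lost updates are not retransmitted and do not reduce the age. Let $\Phi(t)$ be the number of updates that are generated at or after $t-x$ and served by $t$. The violation probability is $\E[\pi^{\Phi(t)}]$.

We take $R=2$ and use only long outages of type $0$. Their probability $\varepsilon$ is chosen so that
\begin{equation*}
\varepsilon \ell_0 / F = \pi^{(1-d_1)x+1} =: p^* ,
\end{equation*}
which is feasible for fixed $L$ and large $x$. Every periodic source has $p_w(x) \ge p^*$. For $d \le d_1$ this follows from Sec.~\ref{sec:times}, and for $d > d_1$ from $\Phi(t) \le x/w + 1 \le (1-d_1)x+1$.

For the nested source we distinguish four kinds of times.
\begin{itemize}
\item If $\Lambda(t) = 0$, the interval~\eqref{eq:window} shows that $\Phi(t) \ge (1-d_2)x - 1 - P_2$.
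\item If $0 < \Lambda(t) \le x-3$, it shows that $\Phi(t) \ge (x-3-\Lambda(t))/2$, since gaps are at most two. The lag crosses this range twice per outage with slope $\pm 1$. This adds at most $4/\ln(1/\pi)$ to the violation time.
\item The other times outside the recovery phase, together with the first $2\ell_0/L$ of that phase, last at most $4\ell_0/L$.
\item In the rest of the recovery phase,~\eqref{eq:margin} and~\eqref{eq:delivered} give $\Phi(t) \ge L$ on $\mathcal{R}_0$.
\end{itemize}
Adding these contributions and using~\eqref{eq:run}, we get
\begin{equation*}
\frac{p(x)}{p^*} \le \pi^{(d_1-d_2)x - 2 - P_2} + \frac{4}{\ell_0 \ln(1/\pi)} + 1-\theta^2 + \frac{5}{L} + \pi^L .
\end{equation*}
The right-hand side vanishes if we let $x \to \infty$ and then $L \to \infty$.

\begin{theorem}
\label{th:loss}
For every loss probability $\pi \in (0,1)$ and every $\kappa < \infty$, there are a threshold, a source, and a link of the kind in Th.~\ref{th:tight} such that, with independent loss, $\inf_w p_w(x) > \kappa \, p(x)$.
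\end{theorem}

\section{Markov Channel}
\label{sec:markov}
The links of Sec.~\ref{sec:tightness} are tailored to the threshold. We finally consider a fixed channel, namely the stationary Markov on-off channel without loss that is evaluated in~\cite{nf}. It serves at rate $c$ in the on state, turns off at rate $\mu > 0$, and turns on at rate $\lambda > 0$. Packets have length $l$. We write $\sigma = l/c$ and $b = \sqrt{\lambda\mu\sigma}$, and let $x \to \infty$.

\subsection{Lead Times}
The channel is reversible. Looking backwards in time, $Y_k$ is $(k+1)\sigma$ plus a sum of independent exponential off periods with parameter $\lambda$. Their number is Poisson with mean $(k+1)\mu\sigma$, plus one if the channel is currently off. Chernoff's bound with parameter $\lambda - s$, for $0 < s < \lambda$, gives
\begin{equation}
\Pp[Y_k > z] \le \frac{\lambda}{s} \, e^{-(\lambda-s)z + (k+1)(\lambda\sigma + b^2/s)} .
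\label{eq:chernoff}
\end{equation}
Conversely, keeping one Poisson term and one term of the Erlang tail, we have for $n \ge 1$ and $z > 0$ that
\begin{equation*}
\Pp[Y_k > z] \ge e^{-(k+1)\mu\sigma} \frac{((k+1)\mu\sigma)^n}{n!} \, e^{-\lambda z} \frac{(\lambda z)^{n-1}}{(n-1)!} .
\end{equation*}
Choose $s = b\sqrt{(k+1)/x}$ and $n = \lceil b\sqrt{(k+1)x} \rceil$, and apply Stirling's formula. For $k \in \{0,1\}$ and $z = x + O(\sqrt{x})$ the two bounds give
\begin{equation}
\ln \Pp[Y_k > z] = -\lambda z + 2b\sqrt{(k+1)x} + O(\ln x) .
\label{eq:tail}
\end{equation}

Define $g(x) = \E[[Y_1-x]_+]$. It is at least $\Pp[Y_1 > x+1]$ and at most the integral of~\eqref{eq:chernoff} over $z \ge x$. Thus
\begin{equation}
\ln g(x) = -\lambda x + 2b\sqrt{2x} + O(\ln x) .
\label{eq:g}
\end{equation}
The leading terms of $\ln \Pp[Y_0 > x-w]$ agree with~\eqref{eq:g} if $w$ equals
\begin{equation}
w^* = 2(\sqrt{2}-1) \frac{b\sqrt{x}}{\lambda} = 2(\sqrt{2}-1)\sqrt{\frac{\mu l x}{\lambda c}} .
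\label{eq:wstar}
\end{equation}

\subsection{Optimal Update Interval}
Fix $\eta \in (0,0.1]$ and let $w_\pm = (1\pm\eta)w^*$. For a lower bound we keep only $k \in \{0,1\}$ in Sec.~\ref{sec:split}. Define
\begin{align*}
\varphi_0(w) &= \E\bigl[[1-[x-Y_0]_+/w]_+\bigr] , \\
\varphi_1(w) &= \E\bigl[\min\{1,[Y_1-x]_+/w\}\bigr] ,
\end{align*}
and $\varphi = \max\{\varphi_0,\varphi_1\}$. Conditioning on $X_0$, every stationary source has
\begin{equation*}
p(x) \ge \E[X_0 \varphi(X_0)]/m \ge \inf_w \varphi(w) ,
\end{equation*}
and in particular $p_w(x) \ge \varphi(w)$. The function $\varphi_0$ is non-decreasing and $\varphi_1$ is non-increasing. For $w \ge w_+$ and large $x$,~\eqref{eq:tail} gives
\begin{equation*}
\varphi(w) \ge \frac{\Pp[Y_0 > x-w_+ +1]}{w_+} = g(x) \, e^{\eta\lambda w^* + O(\ln x)} ,
\end{equation*}
which exceeds $g(x)/w^*$ by a diverging factor. For $w \le w_\pm$, with either sign,~\eqref{eq:g} gives
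\begin{equation*}
\varphi(w) \ge \frac{g(x) - g(x+w_\pm)}{w_\pm} = (1-o(1)) \frac{g(x)}{w_\pm} .
\end{equation*}

For an upper bound we apply the union bound to~\eqref{eq:pw} and get
\begin{equation*}
p_{w}(x) \le \Pp[Y_0 > x-w] + \frac{g(x)}{w} + \sum_{k \ge 2} \Pp[Y_k > x+(k-1)w] .
\end{equation*}
Let $w = w_-$. The first term is $g(x) e^{-\eta\lambda w^* + O(\ln x)}$. By~\eqref{eq:chernoff} with $s = b\sqrt{2/x}$, summand $k$ is at most
\begin{equation*}
g(x) \, e^{O(\ln x)} \, e^{-(k-1)(\lambda w_- - b\sqrt{x/2} - O(1))} ,
\end{equation*}
with constants that do not depend on $k$. Since $0.9 \cdot 2(\sqrt{2}-1) > 1/\sqrt{2}$, the sum is $o(g(x)/w^*)$. Hence $p_{w_-}(x) \le (1+o(1)) g(x)/w_-$. Letting $\eta \to 0$ in the lower and upper bounds proves the last result.

\begin{theorem}
\label{th:markov}
For the lossless Markov on-off channel with fixed parameters, as $x \to \infty$,
\begin{equation*}
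\inf p(x) \sim \inf_{w>0} p_w(x) \sim g(x)/w^* .
\end{equation*}
The first infimum is over all stationary sources that are independent of the channel, and $w^*$ is given by~\eqref{eq:wstar}. Any intervals $w(x)$ that attain this value asymptotically satisfy $w(x) \sim w^*$.
\end{theorem}

\section{Conclusions}
\label{sec:conclusions}
We determined how much a source without feedback can gain in the age tail by departing from periodic updates. In lossless fcfs networks that are linear and stationary, the gain is at most $e/(e-1)$, and a single link can approach this value. A period computed from the gap distribution of a stationary source alone loses at most a factor two against that source, on all of these networks. The results justify optimizing only the update interval, and they turn any lower bound that holds for all periodic sources into one for all sources. They also show a limit of that practice, since with independent loss the gain is unbounded. For a Markov on-off channel the gain disappears at large thresholds, where the optimal interval grows with the square root of the threshold. We have not determined the best constant for narrower classes, such as independent service times, nor treated cross-traffic that shares a fcfs buffer with the updates.

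\end{document}
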